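# How Much a Sparse Graph Reveals about Its Latent Attribute Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network model of Boldi, Crimaldi and Monti, nodes acquire attributes through an Indian buffet with random fitness, and edges depend on shared attributes. The number of attributes grows like $n^\beta$, and the attribute matrix determines $\beta\in(0,1)$ up to an error $n^{-\beta/2}$. We find how much of this precision survives when only the graph is observed. We consider their sigmoid edge model, with finite slope, a deterministic threshold giving bounded mean degree, and unknown mass parameter. The minimax error for $\beta$ is then exactly of order
$$(\ln\ln n/\ln n)^{\beta+1/2}.$$
The lower bound is proved for constant fitness. The upper bound holds for every fitness law that is bounded away from zero and has finite variance. It follows that, in the minimax sense, the number of latent attributes can be estimated within a constant factor when $\beta>1/2$, and cannot when $\beta\le 1/2$.

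*Keywords:* complex network, attribute matrix, Indian buffet process, minimax lower bound.

## 1. Introduction

Feature-based models explain the edges of a network by attributes that the nodes share. Since the attributes are often hidden, such models are fitted to the edges alone, for instance with an Indian buffet prior [11]. It is therefore natural to ask which properties of the attributes the edges determine.

Boldi, Crimaldi and Monti [4] proposed a model in which nodes compete to transmit their attributes. Its parameters $\alpha$ and $\beta$ govern the number $L_n$ of distinct attributes among $n$ nodes. Building on [2], they proved a strong law and a central limit theorem for $L_n$ and derived estimators. Their central limit theorem implies that $\log_2(L_n/L_{\lfloor n/2\rfloor})$ estimates $\beta$ with error $O_P(n^{-\beta/2})$. All these estimators read the attribute matrix, which the model regards as latent.

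We determine how far this estimation theory extends to the sparse graphs of their feature/feature model, with a sigmoid of finite slope and a deterministic threshold.

1. When $\alpha$ is unknown, no estimator of $\beta$ has minimax error of smaller order than $(\ln\ln n/\ln n)^{\beta+1/2}$. This already holds when all fitness values equal one and the arrival order is known. About $(\ln n/\ln\ln n)^{2+1/\beta}$ rows of the matrix give the same precision as the whole graph.
2. Counts of paths and stars attain this rate. The fitness law may be unknown, provided it is bounded away from zero and has bounded variance.
3. The problem of estimating $L_n$ has a transition at $\beta=1/2$. The critical value lies on the impossible side, because of the factor $\ln\ln n$.

We know of no earlier rate, upper or lower, for this problem. The closest results concern exponents that are visible in the data. Naulet, Roy, Sharma and Veitch [14] obtain polynomial rates for the tail index of many graphex processes, where the index governs the degrees. Favaro and Naulet [7] prove minimax bounds for a tail index and for unseen species from a directly observed sample. Monti and Boldi [12] estimate interactions between features that are observed.

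Indistinguishability of sparse graphs is usually proved by comparison with an Erdős–Rényi graph [1, 13]. Here both hypotheses contain the same large communities, and we use a comparison with a Poisson forest instead. Testing between two planted models is studied from the computational side in [15].

Several of our tools are borrowed. Pairing moment matching with polynomial approximation follows [6, 10, 16]. Estimation by subgraph counts follows [3], and recovering a spectrum from moments follows [8]. The branching description of sparse graphs comes from [5]. Removing atoms with an annihilating polynomial is Prony's classical device.

Section 2 gives the model and the results. Section 3 proves the lower bound, Section 4 proves the upper bound, and Section 5 lists what remains open.

## 2. The model and the main results

Fix $\alpha>0$ and $\beta\in(0,1)$. The fitness parameters $R_i$ are i.i.d. copies of a variable $R$, and $R_i$ is independent of the attributes of nodes $1,\dots,i$. We normalize $E[R]=1$, as in the experiments of [4], and put $W_i=R_1+\dots+R_i$.

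Node 1 has $N_1\sim\mathrm{Poi}(\Lambda_0)$ attributes, with $\Lambda_0=\alpha$. Node $i+1$ adopts each existing attribute $k$ independently with probability $P_i(k)$ and brings $N_{i+1}\sim\mathrm{Poi}(\Lambda_i)$ new ones, where
$$P_i(k)=\frac1{W_i}\sum_{j\le i}R_jZ_{j,k},\qquad \Lambda_i=\alpha W_i^{\beta-1}.$$
Here $Z_{j,k}$ indicates that node $j$ has attribute $k$. We identify the row $Z_j$ with a set, and write $L_n=N_1+\dots+N_n$.

Given $Z$, the edges of the graph $A$ on $\{1,\dots,n\}$ are independent, with probabilities $\Phi(|Z_i\cap Z_j|)$, where $\Phi(x)=1/(1+e^{K(\vartheta-x)})$. We fix known constants $K,\lambda\in(0,\infty)$ and take $\vartheta=K^{-1}\ln(n/\lambda)$, which gives order $n$ edges. (The simulations in [4] tune $\vartheta$ after drawing $Z$. Our threshold is deterministic.) The odds of the edge $ij$ are then
$$\frac\lambda n\,\kappa(Z_i,Z_j),\qquad \kappa(x,y)=(1+a)^{|x\cap y|},\qquad a=e^K-1 .$$

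### 2.1 Theoretical results on estimation from the graph

An estimator is any function of the labelled graph $A$. Set
$$\ell=\frac{\ln n}{\ln\ln n},\qquad r_n(\beta)=\ell^{-\beta-1/2}.$$

**Theorem 2.1.** *Let $R\equiv1$ and fix $\alpha>0$ and $\beta\in(0,1)$. There are a constant $C$ and a sequence $\tau=\tau_n\asymp\ell^{-2-1/\beta}$ with the following property. For $s>0$ and $h=s\,r_n(\beta)$, the laws $\mathbb P_0$ and $\mathbb P_1$ of $A$ under $(\alpha,\beta)$ and $(\alpha\tau^h,\beta+h)$ satisfy*
$$\limsup_n d_{TV}(\mathbb P_0,\mathbb P_1)\le Cs .$$
*In particular, for small $s$ and large $n$, every estimator of the exponent errs by at least $h/2$ with probability at least $2/5$ under one of the two pairs.*

Note that $\alpha\tau^h\to\alpha$, so the bound holds in every neighborhood of $(\alpha,\beta)$.

For $v\in(0,1/2)$, let $\Theta_v$ be the set of models with $\alpha\in[v,1/v]$, $\beta\in[v,1-v]$, $R\ge v$ and $E[R^2]\le1/v$. It includes models with constant fitness.

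**Theorem 2.2.** *For every $v\in(0,1/2)$ and $\delta>0$ there are an estimator $\widehat\beta$ and a constant $C$ such that*
$$\limsup_n\ \sup_{\Theta_v}P\big(|\widehat\beta-\beta|>C\,r_n(\beta)\big)\le\delta .$$

**Theorem 2.3.**

*a) Let $\beta\le1/2$ and take the two models of Theorem 2.1, with $s$ small. There is $c>0$ such that, for large $n$, every estimator $\widehat L>0$ satisfies*
$$|\ln(\widehat L/L_n)|\ge c\,(\ln n)^{1/2-\beta}(\ln\ln n)^{1/2+\beta}$$
*with probability at least $1/3$ under one of them. The right side tends to infinity.*

*b) Fix $\beta_0>1/2$ and restrict $\Theta_v$ to $\beta\ge\beta_0$. Uniformly on this set, $n^{\widehat\beta}$ is within a constant factor of $L_n$ with probability at least $1-\delta-o(1)$. If the law of $R$ is fixed and known, some estimator satisfies $\widehat L/L_n\to1$ in probability, uniformly.*

### 2.2 The limiting frequencies

Given $(R_i)$, the numbers $N_t$ are independent Poisson variables and the columns of $Z$ evolve independently. The columns therefore form a Poisson process. We use [9] for standard facts on such processes.

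Let $t_k$ be the birth time of attribute $k$, and put $P_i(k)=0$ for $i<t_k$. From time $t=t_k$ on, $P_i(k)$ is a martingale. It starts at $R_t/W_t$ and has increments
$$\frac{R_{i+1}}{W_{i+1}}\big(Z_{i+1,k}-P_i(k)\big).\tag{2.1}$$
We call its limit $p_k=P_\infty(k)$ the *frequency* of $k$. Since $W_t\ge vt$, Jensen's inequality gives, for concave nondecreasing $g\ge0$,
$$E\sum_{k:\,t_k=t}g(P_i(k))\le Ct^{\beta-1}g(1/t),\qquad t\le i\le\infty.\tag{2.2}$$
In particular $E\sum_kp_k\le C$.

For a summable sequence $\mathbf p$ in $[0,1]$, let $\mu_{\mathbf p}$ be the law of the finite set that contains each $k$ independently with probability $p_k$. Then
$$\sum_y\mu_{\mathbf p}(y)\kappa(x,y)=\prod_{k\in x}(1+ap_k).\tag{2.3}$$

Throughout, $n$ is large, and the positive constants $c,C$ may change from line to line.

## 3. From the graph back to the attributes: the lower bound

We first show that rare attributes affect the graph only through a few power sums of their frequencies. We then bound the information in these sums.

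### 3.1 Reduction to power sums

**Proposition 3.1.** *Let $\mathbf q,\mathbf p,\mathbf p'$ be sequences in $[0,1]$ and let $D\ge1$. Suppose that*
$$\sum_k q_k\le B,\qquad\sum_k p_k\le\eta,\qquad \sum_kp_k^j=\sum_k(p'_k)^j\quad(1\le j\le D).$$
*Give $n'\le n$ nodes i.i.d. types $z_i=(x_i,y_i)$ with law $\mu=\mu_{\mathbf q}\otimes\mu_{\mathbf p}$. Join them independently with odds $\lambda\kappa(x_i,x_j)\kappa(y_i,y_j)/n$.*

*There are $C,\eta_0>0$, depending only on $B,K,\lambda$, such that for $\eta<\eta_0$ the following holds. Replacing $\mathbf p$ by $\mathbf p'$ changes the joint law of $(x_i)$ and the graph, in total variation, by at most*
$$C\sqrt\eta+Cn(\eta/\eta_0)^D+C/n .$$

**Proof.** Take a Poisson number of nodes with mean $\bar n=2n$. There are at least $n'$ of them except with probability $2/n$, so it suffices to treat this model.

Given the types, the graph is the union of two independent graphs. The first has odds $\lambda\kappa(x_i,x_j)/n$. The second, $H$, has odds $g_{ij}/\bar n$, where $g_{ij}=g(z_i,z_j)$ and
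$$g(z,z')=\frac{2\lambda\kappa(x,x')}{1+\lambda\kappa(x,x')/n}\,\big(\kappa(y,y')-1\big).$$
The first graph can be generated from $(x_i)$, so we need only compare the laws of $((x_i),H)$. By (2.3),
$$\bar g(z):=\sum_{z'}\mu(z')g(z,z')=c(x)\Big(\prod_{k\in y}(1+ap_k)-1\Big)\le C\eta,\tag{3.1}$$
where $c(x)\le2\lambda e^{aB}$ does not depend on $\mathbf p$. Likewise $\|g\|^2\le C\eta$ in $L^2(\mu\otimes\mu)$.

*Step 1: a Poisson forest.* For a forest $F$ on $\{1,\dots,m\}$ with $e(F)$ edges and types $z$, define
$$\Gamma(z,F)=\frac{\bar n^{\,m-e(F)}}{m!}\prod_{i\le m}\mu(z_i)e^{-\bar g(z_i)}\prod_{ij\in F}g_{ij}.$$
Let $|\Gamma|$ be its sum over all typed *trees*.

Consider the branching process in which the children of $z$ form a Poisson process with intensity $g(z,\cdot)\mu$. By (3.1) it dies out when $\eta_0$ is small. Summing the probabilities of its finite outcomes gives $\sum_{\rm trees}m\Gamma=\bar n$. Cutting a marked edge leaves two rooted trees, so in the same way
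$$\sum_{\rm trees}(m-1)\Gamma=\tfrac12\bar n\,\mu(\bar g).$$
Hence $|\Gamma|=\bar n-\bar n\mu(\bar g)/2$.

By the exponential formula, $Q=e^{-|\Gamma|}\Gamma$ is a probability on typed forests. It is the law of a Poisson collection of trees with intensity $\Gamma$, labelled at random. The true law of the types and $H$ is
$$P(z,H)=e^{-\bar n}\frac{\bar n^m}{m!}\prod_i\mu(z_i)\prod_{ij\in H}\frac{g_{ij}}{\bar n}\prod_{i<j}\Big(1+\frac{g_{ij}}{\bar n}\Big)^{-1}.$$
On forests, therefore,
$$\ln\frac QP=\sum_{i<j}\ln\Big(1+\frac{g_{ij}}{\bar n}\Big)-\sum_i\bar g(z_i)+\frac{\bar n}2\mu(\bar g).$$

Replacing each logarithm on the right by $g_{ij}/\bar n$ costs at most $\|g\|^2/4$ in $L^1(P)$. What remains is $1/(2\bar n)$ times the compensated double Poisson integral of $g$. It has mean zero and variance $\|g\|^2/2$. Moreover, the expected number of cycles in $H$ is at most $\sum_{j\ge3}\|g\|^j$. Thus
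$$d_{TV}(P,Q)=E_P(1-Q/P)_+\le C\sqrt\eta .$$
The same holds for $\mathbf p'$.

*Step 2: comparing the forests.* For a tree $F$, put $\Gamma_{\mathbf p}(x,F)=\sum_y\Gamma(z,F)$. Once the $y_i$ are erased, the two Poisson forests are within total variation distance $\|\Gamma_{\mathbf p}-\Gamma_{\mathbf p'}\|_1$.

In the formulas for $\mu$ and $\bar g$, replace $\mathbf p$ by $\zeta\mathbf p$, with $\zeta\in\mathbb C$ and $|\zeta|\le\eta_0/\eta$. Then $|\mu_{\zeta\mathbf p}(y)|\le e^{\eta_0}\prod_{k\in y}|\zeta|p_k$. Since $g(z,z')$ vanishes when $y'$ is empty, we obtain for $\eta_0\le1$
$$\sum_z|\mu(z)|\le C,\qquad |\bar g(z)|\le\sum_{z'}|\mu(z')|\,g(z,z')\le C\eta_0 .$$
Sum over the types from the leaves of each tree to its root. For small $\eta_0$, Cayley's formula gives
$$\|\Gamma_{\zeta\mathbf p}\|_1\le\bar n\sum_{m\ge1}\frac{m^{m-2}}{m!}C^m\eta_0^{m-1}\le Cn .$$

Each $\Gamma_{\mathbf p}(x,F)$ is an absolutely convergent symmetric power series in the $p_k$. Its homogeneous part of degree $j$ is thus a polynomial in the first $j$ power sums. Hence $\Gamma_{\zeta\mathbf p}-\Gamma_{\zeta\mathbf p'}$ vanishes to order greater than $D$ at $\zeta=0$. The Schwarz lemma, applied to each finite signed sum of its coordinates, yields $\|\Gamma_{\mathbf p}-\Gamma_{\mathbf p'}\|_1\le Cn(\eta/\eta_0)^D$. ∎

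### 3.2 The information in the power sums

The next lemma shows that spreading a displacement over $m$ random points reduces its visibility by a factor $\sqrt m$.

**Lemma 3.2.** *Let $X_1,\dots,X_m$ be i.i.d. on a compact interval $I$, with a positive $C^1$ density $\varphi$ such that $|\varphi'/\varphi|\le C/|I|$. There are weights $w_i(X)\ge0$ with sum one such that, for all $C^1$ functions $g$ and $F$ with $|F|\le1$,*
$$\Big|E\sum_iw_i(X)g(X_i)\,\partial_iF(X)\Big|\le\frac C{\sqrt m}\Big(\frac{\|g\|_\infty}{|I|}+\|g'\|_\infty\Big).$$

**Proof.** We may assume $I=[0,1]$ and $\|g\|_\infty+\|g'\|_\infty\le1$. Put
$$\psi(x)=x(1-x)+1/m,\qquad\Psi=\sum_i\psi(X_i),\qquad w_i=\psi(X_i)/\Psi.$$
Since $\Psi\ge1$, Hoeffding's inequality gives $E\Psi^{-2}\le C/m^2$, also when one coordinate is fixed.

Integrate the $i$-th term by parts in $X_i$. Each of the $2m$ boundary terms is $O(m^{-2})$. With $\chi=(\psi g\varphi)'/\varphi$, the interior terms add up to
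$$-E\Big[F\Big(\Psi^{-1}\sum_i\chi(X_i)-\Psi^{-2}\sum_i(\psi\psi'g)(X_i)\Big)\Big].$$
The function $\chi$ is bounded and $E\chi(X_1)=[\psi g\varphi]_0^1=O(1/m)$. By Cauchy–Schwarz, the first part is $O(m^{-1/2})$. The second is at most $E\Psi^{-1}\le C/m$ in absolute value. ∎

For the rest of this section $R\equiv1$. An attribute born at time $j+1\ge2$ follows a Pólya urn. Its frequency is $\mathrm{Beta}(1,j)$, and given the frequency $p$ its later entries are i.i.d. Bernoulli$(p)$. So the pairs $(t_k,p_k)$ form a Poisson process with intensity
$$\nu(\{1\}\times dp)=\alpha\,\delta_1(dp),\qquad\nu(\{j+1\}\times dp)=\alpha j^\beta(1-p)^{j-1}dp .$$
Under $(\alpha\tau^h,\beta+h)$ the intensity $\nu'$ is obtained by multiplying these by $\tau^h$ and $(j\tau)^h$, respectively.

With a constant $M$ to be chosen, define
$$D=\Big\lceil\frac{4\beta\ell}{1-\beta}\Big\rceil,\qquad\tau^{-\beta}=MD^{1+2\beta},\qquad\varepsilon=(4D+1)^2\tau\asymp\ell^{-1/\beta}.$$
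Call an attribute *rare* if $p_k\le\varepsilon$, and *common* otherwise. Let $\gamma(p)=(p,p^2,\dots,p^D)$. Let $\Sigma$ consist of the pairs $(t_k,p_k)$ of the common attributes, together with the vector $\sum_{\rm rare}\gamma(p_k)$.

**Proposition 3.3.** *If $M$ is large enough, the laws of $\Sigma$ under $\nu$ and $\nu'$ are within total variation distance $Ch\tau^{-\beta/2}+o(1)$.*

**Proof.** From $|x^h-1|\le h|\ln x|(1+x)^h$ we get
$$\int_{p>\tau}\big(\sqrt{d\nu}-\sqrt{d\nu'}\big)^2\le Ch^2\sum_jj^{\beta-1}e^{-j\tau}(1+j\tau)\ln^2(j\tau)\le Ch^2\tau^{-\beta},\tag{3.2}$$
$$\int_{p\le\tau}p\,|d\nu-d\nu'|\le Ch\sum_jj^{\beta-1}\min(\tau,1/j)(1+j\tau)^h|\ln(j\tau)|\le Ch\tau^{1-\beta}.\tag{3.3}$$
The total variation distance between two Poisson processes is at most the Hellinger distance between their intensities. By (3.2), we may therefore keep $\nu$ on $\{p>\tau\}$ and change it only on $\{p\le\tau\}$. We will hide this change by moving points above $\tau$.

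*Step 1: cells.* The main cells are $I_j=[4j^2\tau,(2j+1)^2\tau]$ for $1\le j\le2D$. We add four auxiliary cells, obtained by multiplying four fixed disjoint closed subintervals of $(1,4)$ by $\tau$. In all estimates, an auxiliary cell counts as having index $j=1$.

On $(0,1/2]$ the frequencies have an intensity of order $p^{-1-\beta}$, with derivative $O(p^{-2-\beta})$. So Lemma 3.2 applies in every cell. The numbers $m_j$ of points in the cells are independent Poisson variables, and
$$Em_j\ge c\tau^{-\beta}j^{-1-2\beta}\ge cMD/j .$$

Let $X$ be the sum of $j^{-2}$ over the empty main cells. Then
$$EX\le\sum_{j\le2D}j^{-2}e^{-cMD/j}\le\frac C{M^2D},\qquad \operatorname{Var}X\le\sum_{j\le2D}j^{-4}e^{-cMD/j}\le\frac C{D^3}.$$
Fix $M$ large. With probability $1-o(1)$, we have $X\le1/(12D)$ and all auxiliary cells are occupied. At most $D/3$ main cells are then empty. Condition on counts with these properties.

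*Step 2: interpolation.* Choose one point $u_j$ in each occupied cell, and let $\mathcal L_j$ be the corresponding Lagrange basis polynomials. We claim that, for $0\le p\le\tau$,
$$|\mathcal L_j(p)|+\tau\,|\partial_{u_j}\mathcal L_j(p)|\le Cj^{-4}.\tag{3.4}$$

We have $|\mathcal L_j(p)|\le\prod_{i\ne j}u_i/|u_i-u_j|$. For an auxiliary cell this product is bounded, because $\sum i^{-2}<\infty$.

For a main cell, temporarily add a point to each empty main cell. The factors with $i=j\pm1$ are at most $Cj$. Those with $i\le j-2$ are at most $(i+1)^2/(j^2-(i+1)^2)$, and those with $i\ge j+2$ are at most $i^2/(i^2-(j+1)^2)$. Now use
$$\prod_{i<j}\frac{i^2}{j^2-i^2}=2\binom{2j}j^{-1},\qquad\prod_{i>j}\frac{i^2}{i^2-j^2}=\binom{2j}j .$$
The product over the main cells is at most
$$Cj^4\prod_{i\ge2D+2}\Big(1-\frac{(j+1)^2}{i^2}\Big)\le Cj^4e^{-j^2/(4D)}.$$
Removing the added point $u_i$ multiplies it by $|1-u_j/u_i|\le e^{3j^2/i^2}$. Removing all of them costs at most $e^{3j^2X}\le e^{j^2/(4D)}$. The auxiliary cells contribute a factor $Cj^{-8}$.

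This bounds $|\mathcal L_j(p)|$. The bound on the derivative follows from $\sum_{i\ne j}|u_i-u_j|^{-1}\le C/\tau$, and (3.4) is proved.

*Step 3: hiding one point.* Let $U$ be the sum of $\gamma(u)$ over all points $u$ in the cells. Fix $p\le\tau$ and a smooth compactly supported $G:\mathbb R^D\to[-1,1]$. Put
$$F=G(U+\gamma(p)),\qquad q(u)=\nabla G(U+\gamma(p))\cdot\gamma'(u).$$
The derivative of $F$ in $p$ is $q(p)$. Its derivative in the position of a cell point $u$ is $q(u)$.

The polynomial $q$ has degree less than $D$, and at least $D$ cells are occupied. So $q(p)=\sum_j\mathcal L_j(p)q(u_j)$ for every choice of the $u_j$. Average this identity by choosing $u_j$ independently in each cell, with the weights of Lemma 3.2.

In the $j$-th term, condition on the points of the other cells. Apply the lemma with $g(u_j)$ equal to the average of $\mathcal L_j(p)$ over the choices in those cells. By (3.4),
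$$\Big|\frac d{dp}EF\Big|\le Y:=\frac C\tau\sum_{\text{occupied cells}}j^{-4}m_j^{-1/2}.$$
Hence, given the counts, $d_{TV}(U,U+\gamma(p))\le Yp$.

*Step 4: hiding all points.* Couple the two processes on $\{p\le\tau\}$ so that their symmetric difference has intensity $|\nu-\nu'|$. They are independent of the process above $\tau$.

By translation invariance and the triangle inequality, the conditional distance between the laws of $\Sigma$ is at most $Y$ times the sum of $p$ over the symmetric difference. Infinite sums are covered by lower semicontinuity of total variation. Since $E[m_j^{-1/2};\,m_j\ge1]\le(2/Em_j)^{1/2}$,
$$EY\le C\tau^{\beta/2-1}\sum_jj^{\beta-7/2}\le C\tau^{\beta/2-1}.$$
Multiplying by (3.3) completes the proof. ∎

### 3.3 Proofs of the impossibility results

**Proof of Theorem 2.1.** The estimates below hold under both parameter pairs. We first remove the effect of late births.

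Given the point process, let the $Z'_{i,k}$ be independent Bernoulli$(p_k)$ variables. Realize $Z$ by taking $Z_{i,k}=Z'_{i,k}$ for $i>t_k$. Put $T=\lceil\ln D\rceil$, and let $Z^*$ have the first $T$ rows of $Z$ and the later rows of $Z'$.

Both $Z$ and $Z^*$ are dominated by $Z^+_{i,k}=\max(Z'_{i,k},1_{\{i=t_k\}})$. They differ only at entries with $T<i\le t_k$. So the probability of an edge $i<j$ changes only if some $k\in Z_i^+\cap Z_j^+$ has $t_k>T$ and $t_k\ge i$. The change is at most $\lambda e^{K|Z_i^+|}/n$.

An attribute born at $t$ accounts on average for at most $nE[p]+tnE[p^2]\le3n/t$ such pairs. Also, $|Z_i^+|$ is Poisson with bounded mean. By the Mecke formula, the graphs built from $Z$ and $Z^*$ can be coupled to differ with probability at most
$$C\sum_{t>T}t^{\beta+h-2}=o(1).$$
It remains to compare the two graphs built from $Z^*$.

By Proposition 3.3, we can couple the two point processes so that their summaries $\Sigma$ agree except with probability $Cs+o(1)$. Put $\eta=\varepsilon^{(1-\beta)/2}$. Except with probability $C/B+o(1)$, both processes have the following properties:

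- the sum of all frequencies is at most $B$;
- the sum of the rare frequencies is at most $\eta$, since its mean is $O(\varepsilon^{1-\beta})$;
- no rare attribute is born by time $T$, since the mean number of these is $O(T^2\varepsilon)$.

Condition on such a pair of processes. The first $T$ rows have the same law in both, and are independent of the later rows. Edges at these $T$ nodes depend on the other nodes only through common attributes. Proposition 3.1 applies to the other $n-T$ nodes, with $\mathbf q$ the common frequencies.

Since $\ln(1/\eta)\sim\frac{1-\beta}{2\beta}\ln\ln n$, we have $(\eta/\eta_0)^D=n^{-2+o(1)}$. The conditional laws of the graphs are thus within $o(1)$. We obtain $\limsup d_{TV}(\mathbb P_0,\mathbb P_1)\le Cs+C/B$, and we let $B\to\infty$.

The last assertion follows because the two error probabilities of any test add up to at least $1-d_{TV}(\mathbb P_0,\mathbb P_1)$. ∎

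**Proof of Theorem 2.3 a).** Under the model with exponent $b\in\{\beta,\beta+h\}$, the variable $L_n$ is Poisson with mean of order $n^b$. So $\ln L_n=b\ln n+O(1)$ with probability tending to one. Apply Theorem 2.1 to the estimator $\ln\widehat L/\ln n$, and note that
$$h\ln n=s(\ln n)^{1/2-\beta}(\ln\ln n)^{1/2+\beta}\to\infty.\qquad∎$$

## 4. Analysis of an estimator based on paths and stars

In this section the fitness is random, and all estimates are uniform on $\Theta_v$.

### 4.1 The power law of the frequencies

**Lemma 4.1.** *Let $f$ be $C^2$ on $[0,\infty)$ with $|f|+|uf'|+|u^2f''|\le C\min(1,u)$, and put $I_f(\beta)=\int_0^\infty f(u)u^{-1-\beta}du$. Then, for $0<\tau\le1$,*
$$E\Big|\sum_kf(p_k/\tau)-\alpha\,\chi(\beta)I_f(\beta)\,\tau^{-\beta}\Big|\le C\tau^{-\beta/2}.$$
*Here $\chi$ is a continuous function, determined by the law of $R$, with $c\le\chi\le1$.*

**Proof.** Let $X(t)$ start at $x$ and jump at rate $X(t)$ by independent copies of $R$. The martingale $e^{-t}X(t)$ converges in $L^2$ to a variable $Y_x$ with mean $x$ and variance $xE[R^2]$. By the branching property, $Y_{x+r}$ is a sum of independent copies of $Y_x$ and $Y_r$.

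Define
$$J(w,x)=Ef\big(Y_x/(w\tau)\big),\qquad\nabla_rJ(w,x)=J(w,x+r)-J(w,x).$$
The Markov property gives $J(w,x)=EJ(we^t,X(t))$. Differentiating at $t=0$,
$$w\,\partial_wJ+x\,E[\nabla_RJ]=0.\tag{4.1}$$
For $r\ge v$ we also have
$$|J|+w|\partial_wJ|+w^2|\partial_w^2J|\le C\min\Big(1,\frac x{w\tau}\Big),\qquad|\nabla_rJ|+w|\partial_w\nabla_rJ|\le\frac{Cr}{\max(x,w\tau)}.\tag{4.2}$$
The first bound is immediate. For the second, note that $f$ and $uf'$ are bounded, with derivatives $O(\min(1,1/u))$, and that $P(Y_x<x/2)\le C/x$.

Put $U_i=\sum_{k:\,t_k\le i}J(W_i,W_iP_i(k))$. By the variance formula, its $k$-th term converges to $f(p_k/\tau)$. By (2.2), attributes born late contribute uniformly little. Hence $U_i\to\sum_kf(p_k/\tau)$ in probability. Write
$$U_{i+1}-U_i=N_{i+1}J(W_{i+1},R_{i+1})+\Delta_i,$$
where $\Delta_i$ is the change due to existing attributes.

*Existing attributes.* Let $w=W_i$ and $x=W_iP_i(k)$. The contribution of $k$ to the conditional mean of $\Delta_i$ is
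$$E[J(w+R,x)-J(w,x)]+\frac xwE[\nabla_RJ(w+R,x)].$$
By Taylor's formula, (4.1) and (4.2), this is $O(w^{-2})$. The conditional means therefore have total $L^1$ norm at most $C\sum_iE[L_i]/i^2\le C$.

Let $G_i=\sum_k\min(1,P_i(k)/\tau)$. By (4.2),
$$|\Delta_i|\le\frac{CR_{i+1}}{W_i}\Big(G_i+\sum_{k:\,t_k\le i}\frac{Z_{i+1,k}}{\max(P_i(k),\tau)}\Big).$$
The last sum has conditional mean $G_i$ and conditional variance at most $G_i/\max(v/W_i,\tau)$.

Given the fitness values, $G_i$ is a Poisson sum of terms in $[0,1]$. Its mean is at most $C\sum_{t\le i}t^{\beta-1}R_t\theta_t$, where $\theta_t=\min(1,1/(t\tau))$. So $\|G_i\|_2\le C\min(i,1/\tau)^\beta$, and
$$\sum_iE\Delta_i^2\le C\sum_i\Big(\frac{EG_i^2}{i^2}+\frac{EG_i}{i(1+i\tau)}\Big)\le C\tau^{-\beta}.$$
By orthogonality of martingale differences, $\|\sum_i\Delta_i\|_1\le C\tau^{-\beta/2}$.

*New attributes.* We have $|J(W_t,R_t)|\le CR_t\theta_t$. In $\sum_tN_tJ(W_t,R_t)$ we make three replacements.

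1. Replace $N_t$ by $\Lambda_{t-1}$. The squared $L^2$ cost is at most $C\sum_tt^{\beta-1}\theta_t^2\le C\tau^{-\beta}$.
2. Replace $\Lambda_{t-1}J(W_t,R_t)$ by $\alpha t^{\beta-1}J(t,R_t)$. Since $\|W_t-t\|_2\le C\sqrt t$, the $L^1$ cost is at most $C\sum_tt^{\beta-3/2}\theta_t\le C\tau^{-\beta/2}$.
3. Replace the independent variables $J(t,R_t)$ by their means. The squared $L^2$ cost is again at most $C\tau^{-\beta}$.

The function $t^{\beta-1}EJ(t,R)$ has derivative $O(t^{\beta-2})$. The resulting sum is thus within $O(1)$ of
$$\alpha\int_0^\infty t^{\beta-1}EJ(t,R)\,dt=\alpha E[Y_R^\beta]\,I_f(\beta)\,\tau^{-\beta}.$$
Take $\chi(\beta)=E[Y_R^\beta]$. Its bounds follow from $EY_R=1$ and $EY_R^2\le2/v$. ∎

### 4.2 Counting paths and stars

For a tree $F$ with $r$ edges and a law $\mu$ on finite sets, put
$$t_F(\mu)=\sum_{(y_i)}\ \prod_{i\in F}\mu(y_i)\prod_{ij\in F}\kappa(y_i,y_j)\ \ge1 .$$
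Let $\widehat t_F$ be the number of injective homomorphisms from $F$ to $A$, divided by $n\lambda^r$. Set $c_1=v/7$, and let $\mathcal F$ be the family of paths and stars with at most $c_1\ell$ edges.

**Lemma 4.2.** *Let $\mathbf p$ be the sequence of frequencies. With probability tending to one, $|\widehat t_F-t_F(\mu_{\mathbf p})|\le n^{-c_1}$ for all $F\in\mathcal F$.*

**Proof.** Let $\mu_n$ be the empirical law of the rows, and put $T=\lfloor\sqrt n\rfloor$. By (2.1) and (2.2), for $T\le i\le\infty$,
$$E\sum_k|P_i(k)-P_T(k)|\le C\sum_{t\le T}\frac{t^{\beta-1}}{\sqrt{tT}}+C\sum_{t>T}t^{\beta-2}\le CT^{-v}.$$
Write $\mu=\mu_{P_T}$. It follows that $E\|\mu-\mu_{\mathbf p}\|_1\le CT^{-v}$. Using common uniform variables, we can also couple the rows after $T$ with conditionally i.i.d. samples from $\mu$, so that each row differs from its sample with probability at most $CT^{-v}$.

Given $\mu$, the expected $\ell^1$ error of the empirical law of these samples is at most
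$$C\sum_y\min\Big(\mu(y),\sqrt{\mu(y)/n}\Big)\le Cn^{-v/2}\sum_y\mu(y)^{1-v/2}\le Cn^{-v/2}\exp\sum_kP_T(k)^{1-v/2}.$$
The last sum has bounded mean by (2.2). So $\|\mu_n-\mu_{\mathbf p}\|_1\le n^{-v/3}$ with probability tending to one.

Given the fitness values, the size of a row, or of a sample from $\mu_{\mathbf p}$, is Poisson with mean at most $C+\sum_t\Lambda_{t-1}R_t/W_t$. This is bounded by a constant, because for $t\ge2$
$$W_{t-1}^{\beta-1}\frac{R_t}{W_t}\le\frac{W_{t-1}^{\beta-1}-W_t^{\beta-1}}{1-\beta}.$$
By Markov's inequality and then Cauchy–Schwarz, with probability tending to one,
$$\sum_ye^{2K|y|}(\mu_n+\mu_{\mathbf p})(y)\le\ln\ln n,\qquad\sum_ye^{K|y|}\,|\mu_n-\mu_{\mathbf p}|(y)\le n^{-v/6+o(1)}.\tag{4.3}$$

Condition on an attribute process satisfying (4.3). Rooting a tree shows that $\prod_{ij}\kappa(y_i,y_j)\le\prod_ie^{K|y_i|}$. Also $(C\ln\ln n)^{O(\ell)}=n^{o(1)}$. Changing the measure at one vertex at a time therefore gives
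$$|t_F(\mu_n)-t_F(\mu_{\mathbf p})|\le n^{-v/6+o(1)}.$$

The first bound in (4.3) shows that non-injective maps contribute at most $n^{-1+o(1)}$ to $t_F(\mu_n)$, and that $\kappa(Z_i,Z_j)\le n^{1/2+o(1)}$. Thus the conditional mean of $\widehat t_F$ is within $n^{-1/2+o(1)}$ of $t_F(\mu_n)$.

Finally, disjoint copies of $F$ are conditionally independent. Two copies can overlap in at most $(r+2)^{r+1}\le n^{c_1+o(1)}$ patterns. Each pattern is connected, so by passing to a spanning tree its expected count is at most $n^{1+o(1)}$. The conditional variance of $\widehat t_F$ is therefore at most $n^{c_1-1+o(1)}$. Chebyshev's inequality and a union bound finish the proof. ∎

### 4.3 From the counts to the frequencies

The quantity $t_F(\mu_{\mathbf p})$ is a product over the attributes. For a path with $r$ edges, an attribute of frequency $p$ contributes the factor
$$e^{\top}\begin{pmatrix}1-p&\sqrt{p(1-p)}\\ \sqrt{p(1-p)}&(1+a)p\end{pmatrix}^re=c_+\xi_+^r+c_-\xi_-^r,\qquad e=\begin{pmatrix}\sqrt{1-p}\\ \sqrt p\end{pmatrix}.$$
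The eigenvalues have sum $1+ap$ and product $ap(1-p)$. Hence $(\xi_+-1)(1-\xi_-)=ap^2$ and $0\le\xi_-<1\le\xi_+$. The factor equals $1$ for $r=0$ and $1+ap^2$ for $r=1$, which gives
$$c_-=1-c_+=\frac{ap^2\xi_-}{(1-\xi_-)(\xi_+-\xi_-)}.$$
The functions $\xi_\pm$ and $c_\pm$ are smooth on $[0,1]$. We have $c_+=1$ at the endpoints and $c_+>0$ inside, by Perron–Frobenius.

Put $\rho=\xi_-/\xi_+$, so that $\max\rho<1$ and $\rho\le ap$. Fix an integer $d\ge4$ such that $\omega:=\rho^{d-3}c_-/c_+\le1/2$ on $[0,1]$. Then $\omega(1)=0$, and for $p\le1/2$
$$\rho=ap\,e^{O(p)},\qquad\omega=a^{-1}\rho^d\,e^{O(p)}.\tag{4.4}$$

Expand $\ln(1+\omega\rho^r)$ in its power series. For the path $F_r$ with $r+d-3$ edges, we get
$$\ln t_{F_r}(\mu_{\mathbf p})=(\text{affine in }r)+\int x^r\,d\sigma_{\mathbf p},\qquad\sigma_{\mathbf p}=\sum_k\sum_{j\ge1}\frac{(-1)^{j-1}}j\,\omega(p_k)^j\,\delta_{\rho(p_k)^j}.\tag{4.5}$$

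From now on let
$$f(u)=u^{-2}\sin^{2d+4}\sqrt u,\qquad S_{\mathbf p}(\tau)=\sum_kf(p_k/\tau).$$
This $f$ satisfies the assumptions of Lemma 4.1. For a constant $B$ and $b\in[v,1-v]$, call $(b,\mathbf p)$ *admissible* if:

- (i) $\sum_k\min(1,p_k/\tau)\le B\tau^{-b}$ for all $\tau\in(0,1]$;
- (ii) no $p_k$ lies in $(1-1/B,1)$;
- (iii) $S_{\mathbf p}(\tau)\ge\tau^{-b}/B$ for all $\tau\le1/B$ of the form $2^{-j}$.

**Lemma 4.3.** *The true pair $(\beta,\mathbf p)$ is admissible with probability tending to one as $B\to\infty$.*

**Proof.** For (i) and (iii), apply Lemma 4.1 to $u/(1+u)$ and to $f$. Then use Markov's inequality and sum over $\tau=2^{-j}$.

For (ii), attributes born at time 1 have frequency 1. For an attribute born at $t\ge2$, let $w$ be the current total fitness, and let $x\ge v$ be the total fitness of the nodes lacking it. The drift of $\ln(w/x)$ is at most $E[R^2]/(2wx)$, and that of $1/x$ is at most $-v/(2wx)$. So $\ln(w/x)+v^{-2}/x$ is a nonnegative supermartingale, and $E\ln\frac1{1-p}\le C$.

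The expected number of violations of (ii) is thus at most $C\sum_tt^{\beta-1}\min(1/t,1/\ln B)$, which tends to zero. ∎

In the next two statements, $\mathbf p$ and $\mathbf q$ are deterministic sequences satisfying (i) and (ii) with the same $b$, and
$$|t_F(\mu_{\mathbf p})-t_F(\mu_{\mathbf q})|\le2n^{-c_1}\qquad(F\in\mathcal F).\tag{4.6}$$
Constants may depend on $B$. The stars identify the large frequencies, and the paths then give access to the small ones.

**Lemma 4.4.** *Fix $p_*>0$. A bounded number of terms of $\mathbf p$ can be matched with terms of $\mathbf q$ so that matched terms differ by at most $e^{-c\ell}$, and all terms of either sequence in $(p_*,1)$ are matched.*

**Proof.** Let $\Omega=\prod_{k\in y}(1+ap_k)$ with $y\sim\mu_{\mathbf p}$, so that $1\le\Omega\le e^{aB}$. Consider the entire function
$$\mathcal M_{\mathbf p}(s)=E\Omega^s=\prod_k\big(1-p_k+p_k(1+ap_k)^s\big).$$
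By (2.3), $\mathcal M_{\mathbf p}(r)=t_F(\mu_{\mathbf p})$ for the star with $r$ edges.

Expand $\Omega^s$ in powers of $e^{-aB}\Omega-1$ and truncate at degree $\lfloor c_1\ell\rfloor$. On any fixed disc the remainder is $O(e^{-c\ell})$, and the truncated polynomial has coefficients at most $C^\ell=n^{o(1)}$. By (4.6), $|\mathcal M_{\mathbf p}-\mathcal M_{\mathbf q}|\le e^{-c\ell}$ on that disc.

The factor belonging to $p\in(0,1)$ has the simple zeros
$$s_j(p)=\frac{\ln((1-p)/p)+(2j+1)\pi\mathrm i}{\ln(1+ap)},\qquad j\in\mathbb Z.$$
Their common real part has strictly negative derivative in $p$. This follows from $\ln(1+ap)\ge ap/(1+ap)$ and $1/(1-p)>\ln(p/(1-p))$.

Choose a disc containing the unit neighborhood of $s_0([p_*,1-1/B])$. On it each factor is $1+O(p_k^2)$. By (i), the product of all but boundedly many factors is bounded away from zero. By (ii), each remaining factor has modulus at least $c\min(1,\text{distance to its zeros})$.

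Hence, for small $c'>0$, we have $|\mathcal M_{\mathbf p}|>|\mathcal M_{\mathbf p}-\mathcal M_{\mathbf q}|$ at all points of the disc outside the $e^{-c'\ell}$-neighborhood of the zeros of $\mathcal M_{\mathbf p}$. The components of this neighborhood have diameter $O(e^{-c'\ell})$. They contain all zeros of $\mathcal M_{\mathbf q}$ in the disc. By Rouché's theorem, each component inside the disc contains equally many zeros of both functions.

Suppose a component contains $s_0(p)$ with $p\in[p_*,1-1/B]$, and also $s_j(q)$. Comparing real parts gives $|p-q|=O(e^{-c'\ell})$. Comparing imaginary parts then gives $j=0$. Matching the zeros within these components proves the lemma. ∎

**Proposition 4.5.** *There are constants $M_0\ge1$ and $C$ such that, for $M_0\ell^{-2-1/b}\le\tau\le\ell^{-3}$,*
$$|S_{\mathbf p}(\tau)-S_{\mathbf q}(\tau)|\le C\tau^{-b/2}.$$

**Proof.** *Step 1: a test polynomial.* Let $m=2\lfloor c_2\ell\rfloor$, with $c_2$ small, and put $\varepsilon=am^2\tau$.

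If $\rho(p_k)^j>\varepsilon$ and $j\ge2$, then $ap_k>\sqrt\varepsilon$ and $j\le C\ln(1/\varepsilon)$. By (i), the measures $\sigma_{\mathbf p}$ and $\sigma_{\mathbf q}$ therefore have at most $C\varepsilon^{-b}$ terms located above $\varepsilon$. Let $(x_i)$ list these locations, followed by the number 1 twice. Given $c_2$, we choose $M_0$ so large that the list has at most $m$ entries.

Write $u=x/(a\tau)$ and define
$$Q_0(x)=\frac{\sin^{2d+4}\big(m\arcsin(\sqrt u/m)\big)}{u^{d+2}},\qquad Q_1(x)=\Big(1+\sum_i\frac x{x_i}\Big)\prod_i\Big(1-\frac x{x_i}\Big).$$
The squared sine equals $(1-T_m(1-2x/\varepsilon))/2$, where $T_m$ is the Chebyshev polynomial. So $Q=Q_0Q_1$ is a polynomial of degree at most $(d+4)m$. The absolute values of its coefficients add up to at most $(C/\varepsilon)^{(d+4)m}$.

For large $n$ we have $\varepsilon\ge\ell^{-1-1/v}$. We can thus fix $c_2$, independently of $M_0$, so that this sum is at most $n^{c_1/2}$ and $\deg Q+d\le c_1\ell$. The double zero of $Q$ at 1 cancels the affine term in (4.5). Since $t_F\ge1$, (4.6) gives
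$$\Big|\int Q\,d\sigma_{\mathbf p}-\int Q\,d\sigma_{\mathbf q}\Big|\le2n^{-c_1/2}.\tag{4.7}$$

As $Q$ vanishes at every $x_i$, we may replace it in (4.7) by $\widetilde Q=Q\,1_{[0,\varepsilon]}$. On $[0,\varepsilon]$,
$$0\le Q_1\le1,\qquad1-Q_1\le\Big(\sum_ix/x_i\Big)^2\le u^2/m^2.$$
Also $|m\arcsin(\sqrt u/m)-\sqrt u|\le Cu^{3/2}/m^2$ there, while $u>m^2$ for $x>\varepsilon$. Hence, for all $x>0$,
$$|\widetilde Q(x)|\le C(1+u)^{-d-2},\qquad|\widetilde Q(x)-u^{-d}f(u)|\le Cm^{-2}(1+u)^{-d}.\tag{4.8}$$

*Step 2: large frequencies.* We have $\int\widetilde Q\,d\sigma_{\mathbf p}=\sum_kG(p_k)$, where
$$G(p)=\sum_{j\ge1}\frac{(-1)^{j-1}}j\,\omega(p)^j\,\widetilde Q(\rho(p)^j),\qquad G(1)=0.$$
Since $m$ is even, $Q(\varepsilon)=0$. Since $|Q|\le1$ on $[0,\varepsilon]$, Markov's polynomial inequality gives $|Q'|\le2(\deg Q)^2/\varepsilon$ there. So $\widetilde Q$ and $G$ are Lipschitz with constant at most $\ell^C$.

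Apply Lemma 4.4 with a small constant $p_*\le1/2$, fixed below. The matched terms contribute at most $\ell^Ce^{-c\ell}$ to the difference in (4.7). The matched terms and the terms equal to 1 contribute $O(1)$ to $S_{\mathbf p}(\tau)$ and $S_{\mathbf q}(\tau)$.

*Step 3: small frequencies.* Let $p\le p_*$. By (4.4), (4.8) and the boundedness of $f$ and $uf'$, the term $j=1$ of $G(p)$ equals
$$a^{d-1}\tau^d\Big(f(p/\tau)+O(p)+O\big(m^{-2}\min(1,p/\tau)\big)\Big).$$
By (i), the errors in the parentheses add up to $O(1+m^{-2}\tau^{-b})$. This is $O(\tau^{-b/2})$, because $\tau^{-b/2}\le\ell^{b+1/2}$.

By (4.4) and (4.8), the term of index $j\ge2$ is at most $C^j\tau^d\min(1,\rho^j/\tau)$ in absolute value, with $C$ depending only on $K$. For $j=2$, condition (i) at scale $\sqrt\tau$ bounds the total by $C\tau^{d-b/2}$.

For $j\ge3$, bound the minimum by $((ap)^j/\tau)^{b/2}$, and choose $p_*$ with $C(ap_*)^{v/2}\le1/2$. The total is then at most $C\tau^{d-b/2}\sum_kp_k^{3b/2}$, and the last sum is bounded by (i).

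The same estimates hold for $\mathbf q$. Substituting them into (4.7),
$$\tau^d|S_{\mathbf p}(\tau)-S_{\mathbf q}(\tau)|\le C\tau^{d-b/2}+\ell^Ce^{-c\ell}+Cn^{-c_1/2}.$$
Since $\tau\ge\ell^{-C}$, the first term dominates. ∎

### 4.4 The estimator

**Proof of Theorem 2.2.** Fix $B$ so that the true pair is admissible with probability at least $1-\delta/2$. Let $\tau(b)$ be the smallest number of the form $2^{-j}$ that is at least $M_0\ell^{-2-1/b}$.

Given the graph, choose any admissible pair $(b,\mathbf q)$ with $|\widehat t_F-t_F(\mu_{\mathbf q})|\le n^{-c_1}$ for all $F\in\mathcal F$. With a power of two $M_1$ specified below, put
$$\widehat\tau=M_1\tau(b),\qquad\widehat\beta=\log_2\frac{S_{\mathbf q}(\widehat\tau)}{S_{\mathbf q}(2\widehat\tau)}.$$
If there is no such pair, put $\widehat\beta=1/2$. There are finitely many graphs on $n$ nodes, so these choices are measurable.

By Lemma 4.2, the true pair $(\beta,\mathbf p)$ is a possible choice with probability at least $1-\delta/2-o(1)$. Suppose that it is. Then (4.6) holds, and both sequences satisfy (i) with exponent $\bar b=\max(b,\beta)$. At $\tau=\tau(\bar b)$, conditions (i) and (iii) and Proposition 4.5 give
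$$\tau^{-\bar b}/B\le C\tau^{-\min(b,\beta)}+C\tau^{-\bar b/2}.$$
It follows that $|b-\beta|\le C/\ln\ell$. Hence $\tau(b)/\tau(\beta)\in[1/M_1,M_1]$ for a constant power of two $M_1$, which we now fix.

We then have $\tau(\bar b)\le\widehat\tau\le M_1^2\tau(\beta)=o(\ell^{-3})$. So Proposition 4.5 applies at $\widehat\tau$ and $2\widehat\tau$, and $\widehat\tau^{-\bar b/2}\le C\widehat\tau^{-\beta/2}$. These two scales belong to a deterministic set of bounded size. Apply Lemma 4.1 and Markov's inequality at each scale in that set. Outside a further event of probability $\delta/2$,
$$S_{\mathbf q}(\tau)=\alpha\chi(\beta)I_f(\beta)\,\tau^{-\beta}\big(1+O(\tau^{\beta/2})\big),\qquad\tau\in\{\widehat\tau,2\widehat\tau\}.\tag{4.9}$$
Therefore $|\widehat\beta-\beta|\le C\tau(\beta)^{\beta/2}\le Cr_n(\beta)$. ∎

**Proof of Theorem 2.3 b).** Given the fitness values, $L_n$ is Poisson with mean $\sum_{t\le n}\Lambda_{t-1}$. Moreover $E|\Lambda_{t-1}-\alpha t^{\beta-1}|\le Ct^{\beta-3/2}$. So $\beta L_n/(\alpha n^\beta)\to1$ in probability, uniformly.

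For $\beta\ge\beta_0>1/2$ we have $r_n(\beta)\ln n\to0$. On the event (4.9), this gives $n^{\widehat\beta}\sim n^\beta$ and proves the first claim.

If the law of $R$ is known, then so is the function $\chi$. Put
$$\widehat L=\frac{(n\widehat\tau)^{\widehat\beta}\,S_{\mathbf q}(\widehat\tau)}{\widehat\beta\,\chi(\widehat\beta)\,I_f(\widehat\beta)}$$
when a pair was chosen and $\widehat\beta\in(0,1)$, and $\widehat L=1$ otherwise. On the event (4.9), $\widehat L=(1+o(1))\alpha n^\beta/\beta$. Letting $\delta$ tend to zero slowly enough with $n$ proves the second claim. ∎

## 5. Conclusions

For the sparse sigmoid model of Section 2, hiding the attribute matrix turns a polynomial rate for $\beta$ into the minimax rate $(\ln\ln n/\ln n)^{\beta+1/2}$.

The proofs explain the exponent. The graph determines about $\ell$ moments. These suffice to remove the largest frequencies, down to order $\ell^{-1/\beta}$, and then to resolve a scale $\ell^2$ times smaller. About $\ell^{1+2\beta}$ attributes lie above that scale, and their Poisson fluctuations set the error. Extrapolating to all $L_n$ attributes multiplies the error by $\ln n$, which produces the transition at $\beta=1/2$.

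Some questions remain open. Our lower bound uses constant fitness, which settles the minimax problem, but we have not proved it for each fixed nonconstant fitness law. We have not treated a threshold tuned to the realized matrix, the step function $K=\infty$, or a growing mean degree. Finally, our estimator searches over admissible sequences, and we do not claim that it can be computed efficiently.
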